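# Approximating Wasserstein-$p$ Distance Between Bounded-Contrast Images on One Fixed Subset

Claude

*Autonomous unpublished manuscript*

## Abstract

*Sparse solvers for optimal transport (OT) keep a small subset of the pixel pairs, and they search for a new subset for every pair of images. In this paper, we ask whether one subset can be fixed in advance. We consider images on a dyadic grid with $N=n^d$ pixels, in fixed dimension $d$, whose largest and smallest values differ by at most a constant factor $\kappa>1$. First, for any fixed relative error, we construct one subset of $O(N\log N)$ pairs that approximates the Wasserstein-$p$ distance for all such images and all $p\in[1,\infty]$. We prove that $\Omega(N\log N)$ pairs are necessary. Second, for fixed $1<p<\infty$ and relative error $\delta\in[n^{-2},1]$, we show that the smallest size is $\Theta(N\delta^{-d/2}\log(2+n\sqrt\delta))$. Finally, for the same $p$ and small $\delta$, we show that translation invariance costs exactly one more logarithmic factor. No smoothness of the images is assumed.*

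## 1. Introduction

The Wasserstein distance between two images with $N$ pixels is the value of a linear program with $N^2$ variables. Some optimal coupling uses fewer than $2N$ of them, so large problems are commonly solved on a sparse subset of the pixel pairs.

The usual way to find the subset is to look at the images. Multi-scale methods predict it from a coarse solution or from dual variables [11, 17, 18, 19], and recent versions also certify the resulting cost [15]. Chen, Li and Lu [9] formulate the OT problem restricted on a subset $\mathcal N$ and run Sinkhorn iterations on it. Their convergence theorem assumes that $\mathcal N$ contains the support of the optimal coupling of maximal entropy. They estimate this subset from coarse to fine and observe linear cost in experiments.

Sparse structures that do not depend on the images are known for a different formulation. A flow network with $dN^{1+1/d}$ arcs represents the quadratic cost exactly [2]. For $p=1$, networks of linear or nearly linear size give any fixed relative error [3, 13]. In these networks unlimited mass may pass through intermediate nodes. In the restricted problem each unit of mass makes a single move, so even feasibility is an issue. Expander graphs address this issue in process flexibility [10, 14], where the objective is the amount of demand served.

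This paper studies the restricted problem of [9] when the subset must be chosen before the images are seen. Point masses force such a subset to contain every pair, so we bound the contrast of the images. The images may still oscillate at every scale, and we require exact marginals and a small *relative* error. We know of no earlier subquadratic upper bound or superlinear lower bound for this question.

There are three contributions. Firstly, we show that at fixed accuracy the smallest subset has $\Theta(N\log N)$ pairs, for every $p\in[1,\infty]$. Thus a subset of linear size must depend on the images, but this dependence saves only a logarithmic factor. Secondly, for $1<p<\infty$, we determine the size jointly in the resolution and the accuracy. Thirdly, for these $p$ and small errors, we do the same for subsets in which all pixels use one list of offsets.

Section 2 reviews the restricted problem, and Section 3 states the results. Section 4 constructs the subset, and Section 5 gives the matching lower bounds. Section 6 lists what remains open. The longer proofs are in the Appendix.

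## 2. Discrete Optimal Transport and Bounded Contrast

**Notations.** The pixel grid is $G=\{0,\dots,n-1\}^d$, where $n\ge2$ is a power of two, and $N=n^d$. We write $|\cdot|$ for the Euclidean norm and for cardinality. A dyadic cube of side $\ell\in\{1,2,4,\dots\}$ is a set $\ell j+\{0,\dots,\ell-1\}^d$ with $j\in\mathbb Z^d$. The side of a cube $A$ is $\ell_A$, and $\mu_A$ is the restriction of $\mu$ to $A$, normalized to mass one. The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $d$, $p$ and $\kappa$. Constants written $C_d$ depend only on $d$.

### 2.1. Restricted Optimal Transport

Let $\mu$ and $\nu$ be probability measures on nonempty sets $X,Y\subset G$. For $\mathcal N\subset X\times Y$, let $\Pi^{\mathcal N}(\mu,\nu)$ be the set of their couplings supported on $\mathcal N$. The restricted distance is

$$W_p^{\mathcal N}(\mu,\nu)=\min_{\pi\in\Pi^{\mathcal N}(\mu,\nu)}\Big(\sum_{x,y}\pi_{xy}|y-x|^p\Big)^{1/p}.$$

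It equals $+\infty$ if there is no such coupling. For $p=\infty$, the objective is the largest length $|y-x|$ on the support of $\pi$. The choice $\mathcal N=X\times Y$ gives the Wasserstein distance $W_p$.

### 2.2. Bounded Contrast

**Definition 1 (Contrast)** *For $\kappa\ge1$, the set $\Sigma_\kappa(X)$ consists of the probability measures on $X$ with $\max_{x\in X}\mu_x\le\kappa\min_{x\in X}\mu_x$.*

Conditioning on a cube does not increase the contrast. The construction in Section 4 relies on this property.

## 3. Optimal Transport Restricted on a Universal Subset

**Definition 2 (Universal Subset)** *A subset $\mathcal N\subset G\times G$ is $(p,\kappa,\delta)$-universal if*

$$W_p^{\mathcal N}(\mu,\nu)\le(1+\delta)W_p(\mu,\nu)\quad\text{for all }\mu,\nu\in\Sigma_\kappa(G).$$

*A stencil $S\subset\mathbb Z^d$ is $(p,\kappa,\delta)$-universal if the subset $\{(x,y)\in G\times G:y-x\in S\}$ is.*

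Our main result determines the smallest size up to constant factors.

**Theorem 1** *Fix $d\ge1$, $1<p<\infty$ and $\kappa>1$. For $n^{-2}\le\delta\le1$, the smallest $(p,\kappa,\delta)$-universal subset has size*

$$|\mathcal N|\asymp N\delta^{-d/2}\log(2+n\sqrt\delta).$$

At $\delta=n^{-2}$ the size is of order $N^2$, and it stays so for smaller $\delta$. A stencil is convenient because no index list has to be stored for each pixel. The next theorem gives its price.

**Theorem 2** *Fix $d\ge1$, $1<p<\infty$ and $\kappa>1$. There is $\delta_0>0$ such that, for $n^{-2}\le\delta\le\delta_0$, the smallest $(p,\kappa,\delta)$-universal stencil has size*

$$|S|\asymp\delta^{-d/2}\log^2(2+n\sqrt\delta).$$

With a larger power of $1/\delta$, one subset serves all exponents at once. The supports may then be arbitrary, which covers rectangular images and fixed color palettes.

**Theorem 3** *Let $X,Y\subset G$ be nonempty, $\kappa\ge1$ and $0<\delta\le1$. There is $\mathcal N\subset X\times Y$ with*

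$$|\mathcal N|\le C_d\,\kappa^2\delta^{-d}(|X|+|Y|)\log n$$

*such that $W_p^{\mathcal N}(\mu,\nu)\le(1+\delta)W_p(\mu,\nu)$ for all $\mu\in\Sigma_\kappa(X)$, $\nu\in\Sigma_\kappa(Y)$ and $p\in[1,\infty]$.*

The factors $\log n$ and $\kappa^2$ are each necessary, even for crude approximation.

**Theorem 4** *Let $p\in[1,\infty]$, $\kappa>1$, $\delta\ge0$ and $\theta=(\kappa-1)/(\kappa+1)$. Every $(p,\kappa,\delta)$-universal subset satisfies*

$$(i)\quad|\mathcal N|\ge\frac{\theta N\log_2n}{4\log_2\big(128(1+\delta)/\theta^2\big)},\qquad(ii)\quad|\mathcal N|\ge\tfrac12N\min\{\kappa^2,N\}.$$

Universality also controls the regularized problem of [9], with no hypothesis on the support of the optimal coupling. Let $H$ denote the Shannon entropy.

**Corollary 1** *Let $p<\infty$, $c_{xy}=|y-x|^p$ and $\varepsilon>0$. Let $\mathcal N$ be $(p,\kappa,\delta)$-universal with at most $D$ pairs in each row. For $\mu,\nu\in\Sigma_\kappa(G)$, the minimizer $\hat\pi$ of $\langle c,\pi\rangle-\varepsilon H(\pi)$ over $\Pi^{\mathcal N}(\mu,\nu)$ satisfies*

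$$\langle c,\hat\pi\rangle\le(1+\delta)^pW_p^p(\mu,\nu)+\varepsilon\log D.$$

Indeed, every feasible coupling has entropy between $H(\mu)$ and $H(\mu)+\log D$.

## 4. Construct the Subset by Multi-Scale Scheme

We first ignore the cost and ask only for feasibility between two cells.

**Definition 3 (Connector)** *A set $E\subset A\times B$ is a $\kappa$-connector if every $\sigma\in\Sigma_\kappa(A)$ and $\tau\in\Sigma_\kappa(B)$ have a coupling supported on $E$.*

**Lemma 1** *$(i)$ Any two nonempty finite sets $A,B$ have a $\kappa$-connector with at most $17\kappa^2\max\{|A|,|B|\}$ pairs.*

*$(ii)$ For each $\ell$ there is $Z_\ell\subset(\mathbb Z/\ell\mathbb Z)^d$ with $|Z_\ell|\le\lceil4\kappa^2\log(4\ell^d)\rceil$ such that $\{(x,y):(y-x)\bmod\ell\in Z_\ell\}$ is a $\kappa$-connector between any two dyadic cubes of side $\ell$.*

The proof is in Appendix A. Algorithm 1 places connectors between nearby cubes at every scale. The parameter $M\ge\sqrt d$ sets their reach.

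**Algorithm 1** UniversalSubset $(X,Y,\kappa,M)$

```
𝒩 ← ∅,  ℓ ← 1
loop
    for all dyadic cubes A, B of side ℓ with
            A∩X ≠ ∅,  B∩Y ≠ ∅  and  dist(A,B) ≤ Mℓ  do
        add to 𝒩 a κ-connector between A∩X and B∩Y
    end for
    if Mℓ ≥ n√d then Output 𝒩_M = 𝒩 and stop
    ℓ ← 2ℓ
end loop
```

There are at most $C_d\log(2+n/M)$ levels, and each cube has at most $C_dM^d$ partners. Lemma 1$(i)$ therefore gives

$$|\mathcal N_M|\le C_d\kappa^2M^d(|X|+|Y|)\log(2+n/M).\tag{1}$$

For $X=Y=G$ we may use Lemma 1$(ii)$ instead. Level $\ell$ then uses at most $C_dM^d|Z_\ell|$ different offsets, so all offsets of $\mathcal N_M$ lie in a stencil of size

$$|S|\le C_d\kappa^2M^d\log^2(2+n/M).\tag{2}$$

The following statements hold for any choice of connectors and all $\mu\in\Sigma_\kappa(X)$, $\nu\in\Sigma_\kappa(Y)$. Let $A,B\subset G$ be dyadic cubes that meet $X$ and $Y$, respectively. We call them *admissible* if $|y-x|\le M\min\{\ell_A,\ell_B\}$ for all $(x,y)\in A\times B$.

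**Lemma 2** *If $A,B$ are admissible, then $\mu_A$ and $\nu_B$ have a coupling supported on $\mathcal N_M$.*

*Proof.* Split both cubes into cubes of side $\min\{\ell_A,\ell_B,\ell_*\}$, where $\ell_*$ is the last side used by Algorithm 1. The product $\mu_A\otimes\nu_B$ is a mixture of products $\mu_{A'}\otimes\nu_{B'}$ over pairs of these pieces. Each such pair has a connector, so its product can be replaced by a coupling on that connector. ∎

It remains to turn an optimal coupling into a mixture of such blocks at a small relative cost.

**Proposition 1** *Let $\eta\le1/(48\sqrt d)$ be a power of two and $M\ge5/\eta$. Then $W_p^{\mathcal N_M}\le(1+48\sqrt d\,\eta)W_p$ for all $p\in[1,\infty]$.*

The proof (Appendix B) treats long moves first. Each takes a proportional share from every pixel of its cell, which preserves the contrast of the remaining mass inside all smaller cells. On the full grid and for $1<p<\infty$, the error is in fact of second order (Appendix C).

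**Proposition 2** *Let $X=Y=G$ and $1<p<\infty$. Let $\eta\le\eta_0(d,p)$ be a power of two and $M\ge14\sqrt d/\eta$. Then $W_p^{\mathcal N_M}\le(1+O(\eta^2))W_p$.*

Theorem 3 follows from (1) and Proposition 1, with $\eta$ the largest power of two not exceeding $\delta/(48\sqrt d)$. The upper bounds in Theorems 1 and 2 follow from (1), (2) and Proposition 2 with $\eta\asymp\sqrt\delta$.

**Remark 1** *Several ingredients are borrowed. Expanders between the blocks of a hierarchy appear in reliable spanners [5], and our pairs of cubes resemble a well-separated pair decomposition [6]. Lemma 1 combines the separation inequality of [12] with the graphs of [1, 16]. Block approximation of couplings is used in [7], and [8] bounds its additive error by an integrated second-order estimate for the potentials. Inequality (3) below is a multi-scale form of the $L^\infty$ estimate of [4]. To obtain a relative error, our blocks follow the local length of transport. The proof of Proposition 2 controls the places where this length jumps, and the singularity of the cost at zero when $p<2$.*

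## 5. Lower Bounds

Theorem 4 is proved in Appendix D, using striped images and a single bright pixel. For the sharp bounds, we show that a universal subset must contain many pairs near every displacement $v$.

**Proposition 3** *Fix $d\ge1$, $1<p<\infty$ and $\kappa>1$. There are constants $K\ge1$ and $c_0,\eta_1>0$, with $K\eta_1\le1/8$, such that the following holds. Let $0<\eta\le\eta_1$ and $v\in\mathbb Z^d$ with $2/\eta\le|v|\le c_0n$. Let $\mathcal B_v$ be the ball of radius $K\eta|v|$ around $v$.*

*$(i)$ Every $(p,\kappa,\eta^2)$-universal subset has $\gtrsim N$ pairs with $y-x\in\mathcal B_v$.*

*$(ii)$ Every $(p,\kappa,\eta^2)$-universal stencil satisfies $|S\cap\mathcal B_v|\gtrsim\log(\eta|v|)$.*

The proof (Appendix E) builds two images for which every nearly optimal coupling translates a patch by approximately $v$. For $(ii)$, we add to the patch a fine wave that all the available offsets nearly preserve.

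*Proof of the lower bounds in Theorems 1 and 2.* Set $\delta_0=\eta_1^2$, and let $\eta=\sqrt\delta\le\eta_1$. Consider the powers $R$ of four with $2/\eta\le R\le c_0n/2$. Each shell $R\le|v|\le2R$ contains $\gtrsim\eta^{-d}$ lattice points whose balls $\mathcal B_v$ are disjoint. Balls from different shells are also disjoint, since $K\eta\le1/8$.

Suppose $\eta n\ge C$ for a large constant $C$. Then there are $\gtrsim\log(\eta n)$ shells, and $\sum_R\log(\eta R)\gtrsim\log^2(\eta n)$. Summing Proposition 3 over the balls gives both bounds.

If $1\le\eta n<C$, apply the previous case with the larger parameter $C/n$, which changes only constants. This is allowed unless $n<C/\eta_1$, and for bounded $n$ the claims are trivial. Finally, Theorem 4$(i)$ covers the range $\delta_0<\delta\le1$ of Theorem 1. ∎

## 6. Conclusion

For images of bounded contrast, the subset in the restricted OT problem can be chosen once. At fixed accuracy, $\Theta(\log N)$ pairs per pixel are necessary and sufficient. For $1<p<\infty$, we found the optimal dependence on the accuracy and, for small errors, the cost of translation invariance. The results concern the size of the subset. They do not bound the number of Sinkhorn iterations, and the constants are not tuned for practice. The optimal power of $\delta$ for $p\in\{1,\infty\}$ and the joint dependence on $\kappa$ and the other parameters remain open.

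## Appendix

Throughout, $h(z)=|z|^p$ and $\theta=(\kappa-1)/(\kappa+1)$.

### A. Proof of Lemma 1

Let $P$ be a doubly stochastic $m\times m$ matrix whose operator norm on vectors of sum zero is at most $1/\kappa$. We claim that its support is a $\kappa$-connector.

By the max-flow min-cut theorem, it suffices to show $\sigma(I)+\tau(J)\le1$ whenever $I,J$ are nonempty and $P$ vanishes on $I\times J$. With $a=|I|/m$ and $b=|J|/m$,

$$0=\frac1m\mathbf 1_I^TP\mathbf 1_J\ge ab-\frac1\kappa\sqrt{a(1-a)b(1-b)}.$$

Thus $\kappa^2ab\le(1-a)(1-b)$, and in particular $a,b<1$. The contrast bound gives

$$\frac{\sigma(I)}{1-\sigma(I)}\cdot\frac{\tau(J)}{1-\tau(J)}\le\frac{\kappa a}{1-a}\cdot\frac{\kappa b}{1-b}\le1,$$

which is equivalent to $\sigma(I)+\tau(J)\le1$.

$(i)$ By [16], for all $m$ and $D\ge3$ there is a $D$-regular bipartite multigraph on $m+m$ vertices whose nontrivial eigenvalues are at most $2\sqrt{D-1}$ in absolute value. For $D=\lceil16\kappa^2\rceil$, the claim shows that it is a $2\kappa$-connector.

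Take $m=\max\{|A|,|B|\}$. Map the two sides onto $A$ and $B$ so that, for each map, the fiber sizes differ by at most one. Splitting each mass equally over its fiber at most doubles the contrast. Hence the image of the graph is a $\kappa$-connector.

$(ii)$ Choose $D=\lceil4\kappa^2\log(4\ell^d)\rceil$ independent uniform elements of $(\mathbb Z/\ell\mathbb Z)^d$, and let $P$ be the average of the corresponding shifts. The matrix $P$ is normal, and its eigenvalues are the averages of the characters over the chosen elements.

Apply Hoeffding's inequality to the real and imaginary parts. Each of the $\ell^d-1$ nontrivial eigenvalues exceeds $1/\kappa$ in modulus with probability at most $4e^{-D/(4\kappa^2)}\le\ell^{-d}$. So the claim applies to some choice. Reduction modulo $\ell$ identifies every dyadic cube of side $\ell$ with the group. ∎

### B. Proof of Proposition 1

Draw $(x,y)$ from an optimal coupling and declare it *active*. We modify this random pair in rounds, keeping its marginals equal to $\mu$ and $\nu$. The rounds are indexed by the powers of two $r$ with $2/\eta\le r\le\sqrt d\,n$, in decreasing order. Before round $r$ we maintain two properties, which hold initially.

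- An active pair has length at most $4r$.
- On each dyadic cube of side $\eta r$, the source marginal of the active mass is proportional to $\mu$, and its target marginal is proportional to $\nu$.

In round $r$, select the active pairs of length at least $r$, and let $m_r$ be their mass. A selected pair lies in cubes $A,B$ of side $\eta r$. These are admissible, because $4r+2\sqrt d\,\eta r\le5r$. Redraw the pair from the coupling of Lemma 2, and make it permanently inactive.

Next we repair the source marginal. Suppose that, before the round, the active source marginal on $A$ was $t\mu_A$, and its selected part was $\sigma$, of mass $a$. The selected part is now $a\mu_A$. The unselected part must therefore change from $t\mu_A-\sigma$ to $(t-a)\mu_A$. The positive part of their difference has mass at most $a$, so it suffices to move sources of mass at most $a$ inside $A$. We do this in every cube, and then do the same for the targets.

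The remaining active pairs have length at most $r+2\sqrt d\,\eta r\le2r$. Their marginals are proportional on cubes of side $\eta r$, and hence on smaller dyadic cubes. So both properties hold for $r/2$. After all rounds, the active pairs have length at most $4/\eta$ and belong to level $\ell=1$ of $\mathcal N_M$. The final coupling is thus supported on $\mathcal N_M$.

Let $p<\infty$, and let $F$ be the $L^p$ norm of the final length. A pair selected in round $r$ has final length at least $r/2$, so $(\sum_rm_rr^p)^{1/p}\le2F$. Round $r$ modifies mass at most $3m_r$. If a pair is first modified in round $r$, its length changes in total by at most $4\sqrt d\,\eta r$. Minkowski's inequality gives

$$F\le W_p+4\sqrt d\,\eta\Big(3\sum_rm_rr^p\Big)^{1/p}\le W_p+24\sqrt d\,\eta F.$$

For $p=\infty$, the same argument applies with $\max\{r:m_r>0\}$ in place of the $p$-th root. Since $24\sqrt d\,\eta\le1/2$, we obtain $F\le(1+48\sqrt d\,\eta)W_p$. ∎

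### C. Proof of Proposition 2

Scale both measures to total mass $N$, so that all pixel masses lie in $[1/\kappa,\kappa]$. Let $\pi$ be an optimal coupling, with cost $L$, and call the pairs in its support *edges*. Every pixel is the source of an edge and the target of an edge. By duality there are $\alpha,\beta$ such that the slack

$$s(x,y)=h(y-x)-\alpha(x)-\beta(y)$$

is nonnegative and vanishes on edges. Any coupling $\tilde\pi$ of $\mu,\nu$ has cost $L+\langle s,\tilde\pi\rangle$. We construct one on $\mathcal N_M$ with $\langle s,\tilde\pi\rangle\lesssim\eta^2L$.

**Step 1: A long edge does not overtake a short one.** There is $b=b(p)\in(0,1/4]$ with the following property. If $(x,x+z)$ and $(x+w,x+w+z')$ are edges, $0<|w|\le b|z|$, and the angle between $w$ and $z$ is at most $60^\circ$, then $|z'|\ge b|z|$.

Indeed, exchanging the two targets cannot lower the cost, so

$$h(z)-h(z-w)\le h(z'+w)-h(z').$$

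By convexity, the left side is at least $p|z-w|^{p-2}\langle z-w,w\rangle\ge c_p|z|^{p-1}|w|$, with $c_p>0$ independent of $b$. If $|z'|<b|z|$, the right side is at most $p(2b|z|)^{p-1}|w|$. This is a contradiction for small $b$. The same statement holds with sources and targets exchanged.

**Step 2: Long edges force a large cost.** For a power of two $r$, let $\mathcal C_r$ be the set of dyadic cubes of side $r$ that contain an endpoint of an edge with length in $[r,2r)$.

For such an edge $(x,x+z)$, Step 1 applies to all pixels in the ball of radius $b|z|/8$ around $x+bz/2$. The center lies in $[0,n-1]^d$, so the ball contains $\gtrsim r^d$ pixels once $r\ge r_1(d,p)$. These pixels lie within distance $r$ of $x$ and send all their mass at least a distance $br$.

For each $r$, a pixel is counted by $O(1)$ cubes. The sum of $r^p$ over the scales at which it is counted is a geometric sum, bounded by a constant times its own transport cost. Treating targets symmetrically, we obtain

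$$\sum_{r\ge r_1}r^{p+d}|\mathcal C_r|\lesssim L.\tag{3}$$

Define

$$\rho(u)=\max_{\text{edges }(x,y)}\Big(|y-x|-\tfrac12\min\{|u-x|,|u-y|\}\Big)_+.$$

This function is $\frac12$-Lipschitz. On an edge we have $\rho(x),\rho(y)\ge|y-x|$, so these two values differ by a factor of at most $3/2$. If $\rho(u)\ge2r_1$, then $u$ lies within $4r$ of a cube of $\mathcal C_r$ for some $r>\rho(u)/2$. Hence (3) gives

$$\sum_{u:\,\rho(u)\ge2r_1}\rho(u)^p\lesssim L.\tag{4}$$

**Step 3: Two partitions.** Let $\lambda(u)\le\rho(u)$ be the length of the longest edge with source $u$. Each pixel $u$ *generates* the largest dyadic cube containing it whose side is at most

$$\max\{1,\ \eta\lambda(u),\ \eta^2\rho(u)\}.$$

For $\eta\le1/\sqrt d$ these cubes lie in $G$, and the maximal ones form a partition $\mathcal P$ of the sources. Define a partition $\mathcal P'$ of the targets symmetrically. For $u\in A\in\mathcal P$,

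$$\ell_A>\tfrac12\max\{\eta\lambda(u),\eta^2\rho(u)\}.\tag{5}$$

If $\ell_A>1$ and $u_0$ generates $A$, then $\ell_A\le\eta\rho(u_0)$. The Lipschitz bound gives, for all $u\in A$,

$$\tfrac12\rho(u_0)\le\rho(u)\le\tfrac32\rho(u_0),\qquad\ell_A\le2\eta\rho(u).\tag{6}$$

Let an edge $(x,y)$ lie in $A\times B$, with $A\in\mathcal P$ and $B\in\mathcal P'$, and set $\ell=\min\{\ell_A,\ell_B\}$. By (5), $|y-x|\le2\ell/\eta$ and $\rho(x),\rho(y)\le3\ell/\eta^2$. By (6), $\ell_A,\ell_B\le6\ell/\eta$. All pairs in $A\times B$ therefore have length at most $14\sqrt d\,\ell/\eta$, so $A,B$ are admissible.

Replace the mass of each edge $(x,y)$ by a random pair $(x',y')$ drawn from the coupling of Lemma 2. The result $\tilde\pi$ is a coupling of $\mu,\nu$ supported on $\mathcal N_M$.

**Step 4: Charging the slack.** We have $s(x',y')=s(x',y)+s(x,y')+\Delta$, where

$$\Delta=h(y'-x')-h(y-x')-h(y'-x)+h(y-x).$$

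Charge $s(x',y)$ to $A$, charge $s(x,y')$ to $B$, and charge $|\Delta|$ to the larger of the two cubes, breaking ties arbitrarily. By symmetry it suffices to bound the charges to $\mathcal P$. Singletons are charged nothing.

Choose an edge $(x',y'')$. Then

$$s(x',y)\le s(x',y)+s(x,y'')=h(y-x')-h(y-x)+h(y''-x)-h(y''-x').$$

Suppose that $R$ bounds both $\ell_A$ and the lengths of all edges from $A$. Applying the mean value theorem here and to $\Delta$ shows that

$$\text{the charge to $A$ per unit mass is }\lesssim\ell_AR^{p-1}.\tag{7}$$

Let $\ell_A>1$, and let $u_0$ generate $A$. If $\ell_A\le\eta^2\rho(u_0)$, then (6) and (7) bound the charge by $O(\eta^2)\sum_{u\in A}\rho(u)^p$. Also $\rho\ge\eta^{-2}\ge2r_1$ on $A$ for small $\eta$. By (4), these cubes are charged $O(\eta^2L)$ in total.

For every other cube, set $r=\ell_A/\eta$, which exceeds $r_1$ for small $\eta$. Its longest edge has length in $[r,2r)$, by the definition of $A$ and (5). So $A$ lies in some $Q\in\mathcal C_r$. By (3), it remains to prove that, for fixed $r$ and $Q$, these cubes of side $\ell=\eta r$ are charged $O(\eta^2r^{p+d})$. Call such a cube *mixed* if some edge from it is shorter than $br$, and *regular* otherwise. We assume $2\sqrt d\,\eta\le b/2$.

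**Step 5: Mixed cubes are few.** Sort the mixed cubes in $Q$ into $O(1)$ classes. In each class, the union has diameter at most $br$, and the chosen longest edges make an angle of at most $30^\circ$ with one unit vector $e$.

Suppose that two cubes of a class meet one tube of width $\ell$ parallel to $e$, and are more than $C_d\ell$ apart. Let $w$ go from the source of the long edge in the rear cube to the source of a short edge in the front cube. For large $C_d$, the angle between $w$ and $e$ is at most $30^\circ$. This contradicts Step 1.

Each tube therefore meets $O(1)$ cubes of the class, and there are $O(\eta^{1-d})$ mixed cubes in $Q$. By (7), their total charge is

$$\lesssim\eta^{1-d}\cdot\ell^d\cdot\ell r^{p-1}=\eta^2r^{p+d}.$$

**Step 6: Regular cubes.** When $\Delta$ is charged to a regular cube, its four arguments span a parallelogram on which $|z|\asymp r$. Hence $|\Delta|\lesssim\ell^2r^{p-2}$. These charges sum to $O(\eta^2r^{p+d})$.

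To bound $s(x',y)$, we smooth the cost near zero. Fix a smooth function $0\le\chi_0\le1$ that equals one near the origin and vanishes for $|z|\ge b/2$. Put

$$\tilde h(z)=(1-\chi_0(z/r))h(z)+\chi_0(z/r)r^p.$$

Then $\tilde h\ge h$, with equality for $|z|\ge br/2$. Its second derivatives are $O(r^{p-2})$ for $|z|\lesssim r$. Let $F$ be the set of targets of edges from the regular cubes in $Q$, which we may assume nonempty. For $u\in\mathbb Z^d$ and $y\in F$, define

$$\tilde\alpha(u)=\min_{y\in F}\{\tilde h(y-u)-\beta(y)\},\qquad\tilde s(u,y)=\tilde h(y-u)-\beta(y)-\tilde\alpha(u)\ge0.$$

On the regular cubes $\tilde\alpha=\alpha$. Indeed, dual feasibility gives $\tilde\alpha\ge\alpha$, and any edge from $u$ gives equality at $u$.

For an integer vector $w\in(-\ell,\ell)^d$, write $\partial_w^2f(u)=f(u+w)+f(u-w)-2f(u)$, and set

$$q_w(u)=C\ell^2r^{p-2}-\partial_w^2\tilde\alpha(u).$$

Let $u$ be within distance $r$ of $Q$, and let $y$ attain the minimum at $u$. For a large constant $C$, the bound on the second derivatives gives

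$$q_w(u)\ge\tilde s(u+w,y)+\tilde s(u-w,y)\ge0.$$

In particular, if $(x,y)$ is an edge from a regular cube $A$ and $x+w\in A$, then $s(x+w,y)=\tilde s(x+w,y)\le q_w(x)$.

Take a smooth cutoff $0\le\chi\le1$ that equals one on $Q$, vanishes at distance $r$ from $Q$, and has second derivatives $O(r^{-2})$. Within distance $2r$ of $Q$, the function $\tilde\alpha$ differs by $O(r^p)$ from the constant $a=-\max_F\beta$. Summation by parts gives

$$\sum_{u\in Q}q_w(u)\le\sum_u\chi q_w=C\ell^2r^{p-2}\sum_u\chi-\sum_u(\tilde\alpha-a)\,\partial_w^2\chi\lesssim\eta^2r^{p+d}.$$

Finally, $\mu_x\le\kappa$, and each value of $x'$ has probability at most $\kappa\ell^{-d}$. The remaining charge is therefore at most

$$\kappa^2\ell^{-d}\sum_w\sum_{x\in Q}q_w(x)\lesssim\eta^2r^{p+d}.\qquad∎$$

### D. Proof of Theorem 4

$(i)$ For a power of two $r$ with $1\le r\le n/2$, let $f(x)=(-1)^{\lfloor x_1/r\rfloor}$. Set $\mu=(1+\theta f)/N$ and $\nu=(1-\theta f)/N$. Both lie in $\Sigma_\kappa(G)$, and moving the excess to the next stripe shows that $W_p\le r$. So $\mathcal N$ supports a coupling with mean length at most $(1+\delta)r$.

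This coupling moves mass at least $\theta$ from $\{f=1\}$ to $\{f=-1\}$. By Markov's inequality, pairs longer than $4(1+\delta)r/\theta$ carry at most $\theta/4$. Crossing pairs of length at most $\theta r/16$ start from at most $\theta N/8$ pixels, so they also carry at most $\theta/4$.

A single pair carries at most $2/N$. Hence $\mathcal N$ has at least $\theta N/4$ pairs with length in $(\theta r/16,\,4(1+\delta)r/\theta]$. There are $\log_2n$ values of $r$, and each pair is counted at most $\log_2(128(1+\delta)/\theta^2)$ times.

$(ii)$ Suppose that the source $x$ has $k$ partners in $\mathcal N$. Give $\mu$ weight $\kappa$ at $x$ and weight one elsewhere. Give $\nu$ weight one on the partners and weight $\kappa$ elsewhere. After normalization, feasibility requires

$$\frac{\kappa}{N-1+\kappa}\le\frac{k}{k+\kappa(N-k)}.$$

Thus $k\ge\kappa^2N/(N-1+\kappa^2)\ge\frac12\min\{\kappa^2,N\}$. ∎

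### E. Proof of Proposition 3

Set $r=|v|$, and scale all images to total mass $N$. The implicit constants below do not depend on $K$ or $\eta_1$, which are chosen last.

**Step 1: A map that translates a patch.** Choose a positively 1-homogeneous function $\gamma$ on $\mathbb R^d$ that is smooth and positive away from the origin, and equals $x_1$ on an open cone around $e_1$. Euler's identity shows that $\nabla\gamma\ne0$ away from the origin. With $g(t)=(\min\{t,1,3-t\})_+$, put

$$w_0=g(\gamma)\,|\nabla\gamma|^{\frac{2-p}{p-1}}\nabla\gamma,\qquad w_0(0)=0.$$

This field has compact support and equals $e_1$ on a ball. It is Lipschitz, because $g(\gamma)=O(|x|)$ is Lipschitz and the other factor is smooth and 0-homogeneous. Moreover, $\nabla h(w_0)=p\,g(\gamma)^{p-1}\nabla\gamma$ is the gradient of a $C^1$ function.

Let $U$ be orthogonal with $Ue_1=v/r$, and set

$$w(x)=r\,Uw_0\big(U^{-1}(x-a)/(K_0r)\big),\qquad Tx=x+w(x).$$

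For a large constant $K_0$, the field $w$ equals $v$ on an axis-parallel cube of side $5r$, and its Lipschitz constant $\zeta\le1/2$ is as small as we wish. Then $T$ is a bi-Lipschitz bijection of $\mathbb R^d$. It is the identity outside a ball of radius $O(r)$, and it maps that ball to itself. Choose $a$ so that the ball lies in $[0,n-1]^d$. For small $c_0$, there are $\gtrsim N/r^d$ disjoint positions for the ball.

Define $\alpha$ by $\nabla\alpha=-\nabla h(w)$, and define $\beta(Tu)=h(w(u))-\alpha(u)$. We claim that $s(x,y)=h(y-x)-\alpha(x)-\beta(y)$ satisfies

$$s(x,y)\asymp|y-Tx|^2\big(|w(x)|+|y-Tx|\big)^{p-2},\tag{8}$$

where the right side is read as zero if $y=Tx$. To see this, write $y=Tu$ and $x_t=u+t(x-u)$. With $a_t=w(x_t)$ and $b_t=y-x_t$,

$$s(x,y)=\int_0^1\langle\nabla h(a_t)-\nabla h(b_t),\,x-u\rangle\,dt,\qquad|a_t-b_t-t(x-u)|\le\zeta t|x-u|.$$

We use the standard inequalities, valid for $1<p<\infty$,

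$$\langle\nabla h(a)-\nabla h(b),a-b\rangle\ge c_p|a-b|^2(|a|+|b|)^{p-2},$$

$$|\nabla h(a)-\nabla h(b)|\le C_p|a-b|(|a|+|b|)^{p-2}.$$

For small $\zeta$, they show that the integrand is comparable to $t|x-u|^2(|w(u)|+t|x-u|)^{p-2}$. The integral is therefore comparable to $|x-u|^2(|w(u)|+|x-u|)^{p-2}$. Since $|x-u|\asymp|y-Tx|$ and $w$ is Lipschitz, (8) follows.

**Step 2: The images.** Let $\Phi(z)=\prod_i(1-|z_i|)_+$, whose integer translates sum to one. Define $\pi^0_{xy}=\Phi(y-Tx)$ on $G\times G$. Its source marginal is $\mu\equiv1$. With $u=T^{-1}y$, its target marginal is

$$\nu_y=\sum_{x\in\mathbb Z^d}\Phi\big(u-x+w(u)-w(x)\big).$$

Only terms with $|x-u|\le2\sqrt d$ contribute, so $|\nu_y-1|\le C_d\zeta$. For small $\zeta$, the image $\nu$ has contrast at most $\kappa$. We now fix $K_0$.

The cost of $\pi^0$ is $O(r^{p+d})$. By (8),

$$\langle s,\pi^0\rangle\lesssim\sum_{x:\,w(x)\ne0}(1+|w(x)|)^{p-2}\lesssim r^{p+d-2}\le\eta^2r^{p+d}.$$

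The middle inequality is immediate for $p\ge2$. For $p<2$ and $1\le t\lesssim r$, the pixels with $0<|w|\le t$ lie within $O(t)$ of the center or of the smooth boundary of the support. There are $O(tr^{d-1})$ of them, and summing over dyadic $t$ gives the bound.

**Step 3: Proof of $(i)$.** By universality, $\mathcal N$ supports a coupling $\tilde\pi$ whose cost is at most $(1+\eta^2)^p$ times the cost of $\pi^0$. For fixed marginals, cost and total slack differ by a constant. Hence $\langle s,\tilde\pi\rangle\lesssim\eta^2r^{p+d}$.

Let $q=\lfloor\eta r\rfloor\ge2$. In the middle of the cube on which $w=v$, choose a cube of pixels $Q$ whose side is a multiple of $q$ and lies in $[r,2r]$. If $x\in Q$ and $y-x\notin\mathcal B_v$, then (8) and $K\eta\le1$ give $s(x,y)\gtrsim K^2\eta^2r^p$. Therefore

$$\tilde\pi\{(x,y):x\in Q,\ y-x\notin\mathcal B_v\}\lesssim K^{-2}|Q|.\tag{9}$$

For large $K$, mass at least $|Q|/2$ is sent from $Q$ with offsets in $\mathcal B_v$. Each pair carries mass at most one, so $\mathcal N$ has at least $r^d/2$ such pairs. Summing over the disjoint positions of the ball proves $(i)$.

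**Step 4: Proof of $(ii)$.** Let $m=|S\cap\mathcal B_v|$, and let $k$ be a large integer constant. Suppose that $k^m<q$. By the pigeonhole principle, there is $j\in\{1,\dots,q-1\}$ such that $j(z_1-v_1)/q$ is within $1/k$ of an integer for every $z\in S\cap\mathcal B_v$. Put

$$\phi(x)=\cos(2\pi jx_1/q),\qquad\mu'=1+\theta\phi\,\mathbf 1_Q.$$

The image $\mu'$ has contrast at most $\kappa$. Tile $Q$ by cubes of side $q$. On each tile, $\phi$ has mean zero and $\phi^2$ has mean at least $1/2$.

The coupling $\pi^0$ translates each tile by $v$, and $\nu=1$ on $Q+v$. On each tile, replace this translation by any coupling between $\mu'$ on the tile and $\nu$ on its translate. We obtain a coupling of $\mu',\nu$ with cost $O(r^{p+d})$. By (8), the added slack is $O(q^2r^{p-2}|Q|)=O(\eta^2r^{p+d})$. As in Step 3, the stencil supports a coupling $\tilde\pi$ of $\mu',\nu$ that satisfies (9).

Call a pair *good* if $x\in Q$, $y\in Q+v$ and $y-x\in S\cap\mathcal B_v$. Any other pair that carries mass from $Q$ is counted in (9) or starts within $K\eta r$ of the complement of $Q$. Such pairs carry mass $O(K^{-2}+K\eta)|Q|$. Since $\mu'(Q)=\nu(Q+v)$, the same mass arrives in $Q+v$ on pairs that are not good.

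On good pairs, $|\phi(x)-\phi(y-v)|\le7/k$. Consequently

$$\frac\theta2|Q|\le\sum_{x\in Q}\phi(x)\mu'_x-\sum_{y\in Q+v}\phi(y-v)\nu_y\lesssim\big(k^{-1}+K^{-2}+K\eta\big)|Q|.$$

This is impossible when $k$ and $K$ are large and $\eta_1$ is then chosen small. Hence $k^m\ge q$, that is, $m\gtrsim\log(\eta r)$. ∎
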